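# Graph-Blind Diffusion: A Sharp Threshold for Complex Random Walks with Shared Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex-weighted diffusion can solve any node-classification task in its steady state if every edge receives its own weight. A neural network, however, computes each weight from the features of the two endpoints, so weights are shared whenever features repeat. We ask how many distinct feature values the steady state needs in order to make use of the graph, and we answer this exactly for sparse random graphs. With $n$ nodes, average degree $d>1$ and $k$ equally frequent values, there is a discontinuous transition at $k=c_*(d)\sqrt n$, where $c_*$ is explicit. Above it, one complex channel gives almost every node of the giant component its own phase. Below it, a positive fraction of the nodes is *graph-blind*: for all weights and initial states, their steady state is a function of their own feature. We compute this fraction, which for $d=10$ jumps from $0$ to $96\%$. With $o(\sqrt n)$ values, almost the whole giant component is graph-blind. For large degree, matrix-valued weights of fixed dimension do not change the order $\sqrt n$.

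## 1 Introduction

Heat diffusion on a connected graph erases the differences between nodes, which is a standard explanation of oversmoothing in Graph Neural Networks (GNNs) [1]. López Amado, Schwarz, Tian and Lambiotte [2] showed that complex edge weights remove this obstacle. For every partition of the nodes, some complex random walk [3] has a steady state with one phase per class. This result motivates their Complex-Weighted Convolutional Network (CWCN).

**Limitations of Existing Guarantees.** The weights in that theorem are built from the labels. A CWCN instead sets $W_{uv}=\Phi(x_u,x_v)$, where $\Phi$ is learned and $x_u$ is the feature of node $u$. The two are linked by [2, Proposition 1], which assumes that no two edges carry the same pair of features. The theory of neural sheaf diffusion makes the same assumption [4]. Categorical or quantised features violate it on any sufficiently large graph.

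**Beyond Distinct Features.** A nonzero steady state requires the edge phases to cancel around every cycle. The choice $\Phi(a,b)=e^{i(f(a)-f(b))}$ always achieves this, but its steady state is proportional to $e^{if(x_u)}$, which can be computed without the graph. This leads to our question: *how diverse must the features be for the steady state to say more about a node than its own feature does?*

**Contributions.**

- We characterise, on every connected graph, the pairs of nodes that no shared complex weights can separate (Proposition 1).
- On sparse random graphs we locate a sharp threshold at $c_*(d)\sqrt n$ feature values and compute the graph-blind fraction below it (Theorem 1). Above it, any labelling can be fitted up to $o(n)$ errors, although the assumption of [2] fails on a positive fraction of the edges.
- We extend the collapse to stochastic block models and, for $o(\sqrt n)$ values, to arbitrary feature frequencies (Corollaries 1 and 2).
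- We prove a non-asymptotic version for matrix-valued weights, which covers the global sections of sheaves with invertible restriction maps (Theorem 2).

## 2 Theoretical Background

**Problem Setting.** Let $G=(V,E)$ be an undirected graph. Each node $u$ has a feature $x_u\in[k]=\{1,\dots,k\}$, and $V_a$ denotes the set of nodes with feature $a$. Only equality of features matters, so the values may stand for arbitrary vectors. We write *whp* for "with probability tending to one as $n\to\infty$".

### 2.1 Complex Random Walks With Shared Weights

**Definition 1.** A *rule* is a function $\Phi:[k]^2\to\mathbb C\setminus\{0\}$ with $\Phi(b,a)=\overline{\Phi(a,b)}$. It defines $W_{uv}=\Phi(x_u,x_v)$ on edges and $W_{uv}=0$ elsewhere.

This is the symmetry that [2] requires of $\Phi$. We put no bound on the capacity of $\Phi$, but it does not see the numbering of the nodes.

Suppose that $G$ is connected, and let $\mathbf Q$ be diagonal with entries $q_u=\sum_v|W_{uv}|$. The complex random walk is $\dot X=-(\mathbf I-\mathbf Q^{-1}\mathbf W)X$. With $\omega_{uv}=W_{uv}/|W_{uv}|$,
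$$X^*(\mathbf Q-\mathbf W)X=\sum_{uv\in E}|W_{uv}|\,|X_u-\omega_{uv}X_v|^2 .$$
Each channel therefore converges to the $\mathbf Q$-orthogonal projection of $X(0)$ onto the solutions of
$$X_u=\omega_{uv}X_v\qquad\text{for every edge }uv. \tag{1}$$
We call these solutions *steady states*, also when $G$ is disconnected. On a connected graph, nonzero steady states exist exactly when the weights are structurally balanced [3]. The positive self-loops used in [2] do not affect (1).

**Definition 2.** Nodes $u,v$ are *inseparable* if $X_u=X_v$ for every steady state of every rule. A set of nodes is *graph-blind* if any two of its nodes with the same feature are inseparable. The largest size of a graph-blind set is denoted by $M(G)$.

On a graph-blind set, every channel of every steady state is a function of the feature.

**Remark 1.** If different edges $uv$ and $u'v'$ of a connected graph carry the same ordered pair of features, then $X_u/X_v=X_{u'}/X_{v'}$ in every nonzero steady state. Hence the partition whose only non-singleton class is $\{u,v\}$ cannot be realised with one phase per class. We therefore ask whether nodes receive *distinct* phases. When they do, a sufficiently large final multilayer perceptron (MLP), as in the CWCN, can fit any labels.

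### 2.2 The Phase Group

**Definition 3.** The *phase group* $A(G)$ is the abelian group with generators $[u]$, $u\in V$, and $[ab]$, $(a,b)\in[k]^2$, subject to $[ab]+[ba]=0$ and to $R_{uv}=0$ for every edge $uv$. Here, for any two nodes,
$$R_{uv}=[u]-[v]-[x_ux_v].$$

**Proposition 1.** *In a connected graph, $u$ and $v$ are inseparable if and only if $[u]=[v]$ in $A(G)$.*

*Proof.* By (1), a nonzero steady state has constant modulus, and $[u]\mapsto X_u/|X_u|$, $[ab]\mapsto\Phi(a,b)/|\Phi(a,b)|$ defines a character of $A(G)$. Conversely, every character is a rule together with a steady state. Characters separate the elements of an abelian group. ∎

## 3 The Expressive Power of Shared Complex Weights

For $0<y<1$, put
$$g(y)=-y\ln(1-y),\qquad h(y)=y+(1-y)\ln(1-y).$$
For each $d>1$, the system
$$g(\alpha)=c^2g(\beta)=d\alpha^2\beta,\qquad \frac{2h(\alpha)}{g(\alpha)}+\frac{h(\beta)}{g(\beta)}=1 \tag{2}$$
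has a unique solution $(\alpha_*,\beta_*,c_*)\in(0,1)^2\times(0,\infty)$ (Lemma 1). For $c>0$, let $\alpha(d,c)$ be the largest root in $[0,1]$ of
$$\alpha=1-\exp\!\big(-d\alpha\,(1-e^{-d\alpha^2/c^2})\big). \tag{3}$$

**Theorem 1.** *Fix $d>1$ and $c>0$. Give $n$ nodes features with $k=(c+o(1))\sqrt n$ values, where $|V_a|=(1+o(1))n/k$ uniformly in $a$. Let $H$ be the giant component of the Erdős–Rényi graph $G(n,d/n)$.*

*(i) If $c>c_*(d)$, then whp there is a rule under which the walk on $H$ started from $X(0)=\mathbf 1$ has a nonzero limit in which all but $o(n)$ nodes have a phase shared with no other node.*

*(ii) If $c<c_*(d)$, then $M(H)/n\to\alpha(d,c)$ in probability, and $\alpha(d,c)\ge\alpha_*(d)>0$.*

*Proof sketch.* We first study the relations of $A(G)$ over a field, after setting a few random nodes to zero. We remove a whole feature class $V_a$ and reinsert it. Its nodes that are forced to zero essentially form the giant component of a bipartite graph between $V_a$ and the generators $[ab]$. This gives (3). Tracking the dimension as edges arrive then determines when the nonzero root takes over, which gives (2).

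Phases lie on a circle, so torsion in $A(G)$ could separate nodes that agree over $\mathbb Q$. We show that the dimension is asymptotically the same over every field. It follows that a few more edges remove almost all such separations. The full proof is in Appendix A. ∎

**Table 1:** Rounded solutions of (2). Fractions are relative to $n$.

| Average degree $d$ | 2 | 3 | 5 | 10 | $d\to\infty$ |
|---|---|---|---|---|---|
| Threshold $c_*(d)$ | 0.58 | 1.13 | 2.18 | 4.73 | $\sim0.506\,d$ |
| Jump $\alpha_*(d)$ | 0.78 | 0.90 | 0.94 | 0.96 | 0.97 |
| Giant component | 0.80 | 0.94 | 0.99 | 1.00 | 1 |

Counting parameters does not predict this threshold. A rule has about $k^2/2$ phases and the graph has fewer than $dn/2$ independent cycles, which suggests $k\approx\sqrt{dn}$ for large $d$. The true value is about $0.506\,d\sqrt n$. At that point only a fraction of about $3.9/d$ of the edges share a weight with another edge, and this is enough to make $97\%$ of the nodes graph-blind.

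Additional edges only add equations to (1), so the collapse persists when the graph carries information about the labels.

**Corollary 1.** *Let the features be as in Theorem 1(ii), and let the labels be arbitrary. Suppose that edges appear independently with probabilities at least $d/n$, which may depend on labels and features. Whp, every nodewise readout of the steady states of every rule has accuracy at most*
$$\mathrm{acc}_0+1-\alpha(d,c)+o(1),$$
*where $\mathrm{acc}_0$ is the best accuracy on these nodes of a function of the feature alone.*

**Corollary 2.** *Fix $d>1$. If the features take $o(\sqrt n)$ values, with arbitrary frequencies, then whp $M(H)=|V(H)|-o(n)$.*

## 4 Matrix-Valued Weights

Higher-dimensional transformations along edges are suggested in [2] as a next step. A *matrix rule* of dimension $r$ is any function $T:[k]^2\to\mathbb C^{r\times r}$. A *section* of $T$ is a map $X:V\to\mathbb C^r$ with $X_u=T(x_u,x_v)X_v$ along every edge, in both directions. This includes the global sections of a sheaf whose restriction maps are invertible and computed from the endpoint features.

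**Theorem 2.** *Give $n$ nodes arbitrary features with $k$ values, and let the edges be $m$ independent uniformly random pairs. Put $N=rn+r^2k^2$. With probability at least $1-e^{-N/10}$, the following holds for every matrix rule $T$ of dimension $r$. There is a node $v$ such that all but at most $1+3Nn/m$ nodes $u$ satisfy*
$$X_u=T(x_u,x_v)X_v\qquad\text{for every section }X.$$

*Proof sketch.* Each edge imposes quadratic equations on $(T,X)\in\mathbb C^N$. By Bézout's inequality, a point that satisfies $m$ random edges must satisfy almost all pairs of nodes, adjacent or not. See Appendix B. ∎

The right-hand side depends on $u$ only through $x_u$. For $m=dn/2$, the exceptional fraction is at most $6(r+r^2k^2/n)/d+1/n$. Hence, for fixed $r$ and sufficiently large fixed $d$, separating most nodes still takes order $\sqrt n$ feature values. By Theorem 1, scalar weights already achieve this order.

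## 5 Discussion and Related Work

**Diffusion on GNNs.** The separation theorems for complex weights [2], sheaves [4] and implicit sheaf networks [5] construct the edge maps from the labels. Recent analyses of oversmoothing study the sections of a sheaf through representation degeneracy [6], index theory [7] and holonomy [8]. Our results concern all weights that a given set of features can produce. We know of no earlier threshold of this kind for complex or sheaf diffusion.

**Random Linear Systems.** Rank and satisfiability thresholds are known for sparse random systems over fields, fixed finite abelian groups and finite rings [9–11]. Our system differs in two ways. The third variable of each equation is determined by the features of the other two, and the unknowns lie on a circle, so all primes matter at once. Its local structure is nevertheless of XORSAT type: at $c=1$, (2) gives the 3-XORSAT constant $d\approx2.754$. The closest analogue of our jump is the transition of the real shadow of a random complex, found by Linial and Peled [12]. Alon, Benjamini, Zakharov and Zhukovskii [13] use abelian groups presented by the cycles of a graph to bound the number of distinct edge sums in an injective labelling.

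**Proof Techniques.** Pinning comes from [14, 9]. Locating a jump by integrating a rank derivative is the Maxwell construction of coding theory [15]. Determinant bounds on torsion are combined with sprinkling in [16, 17], and Lemma 5 is the standard leave-one-out argument for sample compression. Theorem 2 adapts the Bézout argument of Kozma and Lubotzky for random groups [18].

**Limitations.** Like the guarantee in [2], our results concern exact steady states of linear diffusion with nonzero weights on all edges. They do not bound networks of finite depth, or networks that rescale, recompute or delete weights or signals between layers. Theorem 1(i) gives neither a margin nor a generalisation guarantee.

## 6 Conclusion and Future Work

On sparse random graphs, complex diffusion does not need distinct features to separate almost all nodes, but it does need $c_*(d)\sqrt n$ feature values when these are assigned evenly and independently of the edges. Below that number, no increase in the capacity of the weight function prevents the collapse. Three questions remain open: the behaviour at $c=c_*(d)$, the sharp constant for matrix rules, and the depth at which the collapse becomes visible in a trained network.

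## References

[1] Q. Li, Z. Han, X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. AAAI, 2018.

[2] C. López Amado, T. Schwarz, Y. Tian, R. Lambiotte. Complex-weighted convolutional networks: provable expressiveness via complex diffusion. arXiv:2511.13937.

[3] Y. Tian, R. Lambiotte. Structural balance and random walks on complex networks with complex weights. *SIAM J. Math. Data Sci.* 6, 2024.

[4] C. Bodnar, F. Di Giovanni, B. Chamberlain, P. Liò, M. Bronstein. Neural sheaf diffusion. NeurIPS, 2022.

[5] R. Bourgerie, Š. Girdzijauskas, V. Fodor. Fixed points without fixed diffusion. arXiv:2609.30277.

[6] A. Dönmez, A. Mosig, E. Fritsche, K. Koch. Oversmoothing as representation degeneracy in neural sheaf diffusion. arXiv:2605.11178.

[7] J. Dong, Y. Peng, H. Li, H. Feng, K. Xia. Demystifying oversmoothing in sheaf neural networks. arXiv:2608.16180.

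[8] A. Grover, R. Bourgerie. Do sheaf neural networks use holonomy? arXiv:2607.19514.

[9] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, M. Rolvien. The rank of sparse random matrices. *Random Struct. Algorithms* 62, 2023.

[10] P. Ayre, A. Coja-Oghlan, P. Gao, N. Müller. The satisfiability threshold for random linear equations. arXiv:1710.07497.

[11] P. Gao, T. Morrison. The satisfiability threshold of random linear equations over finite commutative rings. arXiv:2609.23282.

[12] N. Linial, Y. Peled. On the phase transition in random simplicial complexes. *Ann. of Math.* 184, 2016.

[13] N. Alon, I. Benjamini, G. Zakharov, M. Zhukovskii. Sums along the edges of bounded degree graphs. arXiv:2507.01138.

[14] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 2008.

[15] C. Méasson, A. Montanari, R. Urbanke. Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. *IEEE Trans. Inf. Theory* 54, 2008.

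[16] C. Hoffman, M. Kahle, E. Paquette. The threshold for integer homology in random $d$-complexes. *Discrete Comput. Geom.* 57, 2017.

[17] T. Łuczak, Y. Peled. Integral homology of random simplicial complexes. arXiv:1607.06985.

[18] G. Kozma, A. Lubotzky. Linear representations of random groups. arXiv:1810.01529.

[19] B. Bollobás, S. Janson, O. Riordan. The phase transition in inhomogeneous random graphs. *Random Struct. Algorithms* 31, 2007.

## A Threshold Proofs

**Notation.** Put $\kappa=c^2$. Every pair of nodes receives edges according to an independent Poisson process of rate $1/n$, and $G_t$ is the multigraph at time $t$. Parallel edges impose the same relation. The simple graph underlying $G_d$ is within total variation distance $o(1)$ of $G(n,d/n)$, so we work with $G_d$.

We write $o_p(1)$ for a quantity tending to zero in probability. Estimates that involve a feature $a$ are uniform in $a$. They concern bounded ratios, so they can be averaged over $a$.

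For a field $\mathbb F$, let $A_{\mathbb F}=A\otimes\mathbb F$. A *solution* is a linear map $z:A_{\mathbb F}\to\mathbb F$. Equivalently, it is an assignment with $z[ba]=-z[ab]$ and with $z[u]-z[v]=z[x_ux_v]$ on edges.

### A.1 The Fixed-Point Equation

To a positive root $\alpha$ of (3) with $d=t$, associate
$$\beta=1-e^{-t\alpha^2/\kappa},\qquad\rho=\alpha^2\beta=\frac{g(\alpha)}t,\qquad\Psi=\frac{t\rho}2-h(\alpha)-\frac\kappa2h(\beta).$$

**Lemma 1.** *Fix $c>0$. There is $t_0>0$ such that (3) has no positive root for $t<t_0$, one for $t=t_0$, and two, $\alpha_-<\alpha_+$, for $t>t_0$. They are continuous in $t$, and:*

1. *$\rho_-$ is strictly decreasing and $\rho_+$ is strictly increasing.*
2. *$\Psi_+'=\rho_+/2$. As $t\to\infty$, we have $\alpha_+,\beta_+\to1$ and $\Psi_+-t/2\to-1-\kappa/2$.*
3. *$\Psi_+$ has a unique zero $d_*$, and $d_*>t_0$.*

*Moreover, (2) has a unique solution for each $d>1$, and $c\mapsto d_*$ is an increasing bijection $(0,\infty)\to(1,\infty)$ with inverse $c_*$.*

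*Proof.* Equation (3) says that $g(\alpha)=\kappa g(\beta)=t\rho$. Its positive roots are therefore parametrised by $s>0$:
$$\alpha=g^{-1}(s),\qquad\beta=g^{-1}(s/\kappa),\qquad t=\frac s{\alpha^2\beta}.$$
In particular, $\rho$ increases strictly with $s$.

Since $g(y)=\sum_{j\ge1}y^{j+1}/j$, the function $\ln g$ is increasing and strictly convex in $\ln y$. Hence $\ln\alpha$ and $\ln\beta$ are strictly concave in $\ln s$, and $\ln t$ is strictly convex. Also $t\to\infty$ both as $s\to0$ and as $s\to\infty$. So $t$ decreases to a minimum $t_0$ and then increases. This gives the number of roots and item 1.

We have $h'(\alpha)=-\ln(1-\alpha)=t\alpha\beta$ and $\kappa h'(\beta)=t\alpha^2$. Consequently
$$\frac{d\Psi}{ds}=\frac\rho2\,\frac{dt}{ds}.$$
As $s\to\infty$, the bounds $1-\alpha\le e^{-s}$ and $1-\beta\le e^{-s/\kappa}$ give $t(1-\rho)\to0$. This proves item 2. As a function of $s$, $\Psi$ starts at $0$, decreases until $t=t_0$, and then increases to infinity. This proves item 3.

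The equation $\Psi=0$ is the last equation of (2). With $\lambda=-\ln(1-y)$,
$$\frac{h(y)}{g(y)}=\frac1\lambda-\frac1{e^\lambda-1},$$
which decreases strictly from $1/2$ to $0$. Let $\alpha_\infty\approx0.9725$ be the point where it equals $1/4$. On the curve $\Psi=0$, as $\alpha$ increases from $0$ to $\alpha_\infty$, $\beta$ decreases from $1$ to $0$. Thus $\kappa=g(\alpha)/g(\beta)$ increases strictly from $0$ to $\infty$, and $t=-\ln(1-\alpha)/(\alpha\beta)$ increases strictly from $1$ to $\infty$. This proves the last assertion. It also gives $c_*(d)/d\to\alpha_\infty^2/\sqrt{g(\alpha_\infty)}\approx0.506$. ∎

### A.2 Removing One Feature Class

Fix $t>0$. For a probability measure $\mu$ on $[0,2]$, let $\xi(\mu)$ be the largest root in $[0,1]$ of
$$\xi=1-\exp\Big(-t\int w\,(1-e^{-tw\xi/\kappa})\,d\mu(w)\Big).$$
Then $\xi(\mu)\le1-e^{-2t}$. Put $\gamma(y)=-\ln(1-y)/t$.

The map $\xi$ is weakly continuous. Indeed,
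$$\int w\,\frac{1-e^{-twy/\kappa}}y\,d\mu(w)-\frac{\gamma(y)}y$$
is continuous in $\mu$ and strictly decreasing in $y\in(0,1)$, and it is positive exactly for $y<\xi(\mu)$.

We use the following case of the giant-component theorem for inhomogeneous random graphs.

**Lemma 2** ([19, Sections 3.1 and 9]). *Consider a bipartite graph with $(1/\kappa+o(1))k$ left vertices and $k-1$ right vertices. Each right vertex $b$ has a weight $w_b\in[0,2]$ and is joined to each left vertex independently with probability $1-e^{-tw_b/k}$. Let $\mu$ be the empirical law of the weights and $K_1$ the largest component. Then:*

- *$K_1$ contains a fraction $\xi(\mu)+o_p(1)$ of the left vertices;*
- *$\sum_{b\in K_1}w_b=(\gamma(\xi(\mu))+o_p(1))k$;*
- *for any $L\to\infty$, the other components with more than $L$ vertices contain $o_p(k)$ vertices in total.*

The results of [19] assume that $\mu$ converges, which we may arrange by compactness and the continuity of $\xi$. If the limit has an atom at $0$, first delete the $o_p(k)$ edges at vertices of vanishing weight. Restoring them affects only $o_p(k)$ components of any bounded size, so the conclusions are unchanged.

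Now fix a field $\mathbb F$. Choose $\theta$ uniformly in $[n^{-1/4},2n^{-1/4}]$. Let the set $S$ of *pinned* nodes contain each node independently with probability $\theta$, independently of the edges. Put
$$\bar A=A_{\mathbb F}(G_t)\big/\operatorname{span}\{[v]:v\in S\}.$$
An element is *frozen* if it is zero in $\bar A$, that is, if it is killed by every solution that vanishes on $S$. Let $F$ be the set of frozen nodes, and let
$$Y_a=\{v\in F:[a\,x_v]\text{ is frozen}\}.$$

**Lemma 3.** *There is a random $\alpha_n\in[0,1-e^{-2t}]$, within $o_p(1)$ of the set of roots of (3) with $d=t$, such that for every feature $a$:*

*(a) $|F\cap V_a|=(\alpha_n+o_p(1))|V_a|$.*

*(b) $|Y_a|\ge(\gamma(\alpha_n)-o_p(1))n$.*

*(c) $R_{uv}$ is frozen for a fraction $\alpha_n\gamma(\alpha_n)+o_p(1)$ of the pairs $(u,v)\in V_a\times V$.*

*(d) At most $(\alpha_n+o_p(1))|V_a|$ nodes of $V_a$ have a common image in $A_{\mathbb F}(G_t)$. If $\alpha_n=o_p(1)$, then all but $o_p(k)$ nodes of $V_a$ share their image with no other node of $V_a$.*

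*Proof.* **Step 1: removing $V_a$ unfreezes few nodes.** Let $G'=G_t-V_a$, with feature set $[k]\setminus\{a\}$. For a set $Z$ of nodes, let $\operatorname{cl}(Z)$ consist of the nodes of $G'$ that lie in the span of $Z\setminus V_a$ in $A_{\mathbb F}(G')$. Put $F'=\operatorname{cl}(S)$. Let $J$ be the set of nodes of $G'$ with a neighbour in $V_a$.

Solutions on $G_t$ restrict to $G'$. A solution on $G'$ that vanishes on $J$ extends by zero to $G_t$. Hence
$$F'\subseteq F\setminus V_a\subseteq\operatorname{cl}(S\cup J).$$
The set $J$ is independent of $(G',S)$. It contains each node of $G'$ independently, with a common probability $q=O(n^{-1/2})$. Let $f(\theta)$ be the expected size of the closure of a binomial random set of density $\theta$. This function is nondecreasing with values in $[0,n]$, so
$$\mathbb E|\operatorname{cl}(S\cup J)\setminus F'|\le n^{1/4}\int_{n^{-1/4}}^{2n^{-1/4}}\big(f(\theta+q)-f(\theta)\big)\,d\theta\le qn^{5/4}=O(n^{3/4}). \tag{4}$$
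In particular, $|F\setminus F'|=o_p(n)$.

**Step 2: a bipartite graph.** Define $\Gamma$ with left side $V_a$ and right side $[k]\setminus\{a\}$, joining $u$ to $b$ when $u$ has a neighbour in $F'\cap V_b$. Given $(G',S)$, this is the graph of Lemma 2 with weights $w'_b=k|F'\cap V_b|/n$. Let $\mu'$ be their empirical law and put $\xi'=\xi(\mu')$.

An edge $ub$ of $\Gamma$ forces $[u]=[ab]$ in $\bar A$. Thus, in a component containing a pinned node, all the elements $[u]$ and $[ab]$ are frozen. Given $\theta$, the set $S\cap V_a$ is independent of $\Gamma$, and $\theta k\to\infty$. So for each fixed $\eta>0$, whp either $K_1$ is frozen or it has fewer than $\eta k$ left vertices.

**Step 3: most other components can be moved.** Let $e=uv$ be an edge of $G_t$ with $u\in V_a$ and $v\notin V_a$. Let $J_e$ be the set of outer ends of all other edges leaving $V_a$. Call $e$ *bad* if $v\in\operatorname{cl}(S\cup J_e)\setminus F'$. By the Mecke formula for Poisson processes and (4), the expected number of bad edges is
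$$\frac tn\,|V_a|\;\mathbb E|\operatorname{cl}(S\cup J)\setminus F'|=O(n^{1/4}).$$

*Mark* the following vertices of $\Gamma$: the pinned nodes, the ends of edges inside $V_a$, and both $u$ and $x_v$ for every bad edge $uv$. The expected number of marks is $O(n^{1/4})$. Call a component *free* if it has at most $n^{1/8}$ vertices and no mark. By Lemma 2, and since $n^{3/8}=o(k)$, all but $o_p(k)$ vertices of $\Gamma$ lie in $K_1$ or in a free component.

*Claim. For every free component $K$, there is a solution on $G_t$ that vanishes on $S$ and has $z[u]=\mathbf 1_K(u)$ for $u\in V_a$ and $z[ab]=\mathbf 1_K(b)$ for $b\ne a$.*

Take these values and set $z[aa]=0$. The pins and edges inside $V_a$ are satisfied because $K$ has no mark. An edge $e=uv$ leaving $V_a$ requires
$$z[v]=\mathbf 1_K(u)-\mathbf 1_K(x_v).$$
Suppose this value is nonzero. Then exactly one of $u,x_v$ lies in $K$. They are not adjacent in $\Gamma$, so $v\notin F'$. Also $e$ is not bad, because $K$ has no mark. Hence $v\notin\operatorname{cl}(S\cup J_e)$, and some solution on $G'$ equals $1$ at $v$ and vanishes on $(S\setminus V_a)\cup J_e$. A linear combination of these solutions, one for each such edge, meets all the requirements. This proves the claim.

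**Step 4: the fixed point.** Nodes in free components are not frozen. Together with Step 2, this gives
$$w_a:=k|F\cap V_a|/n=\xi'+o_p(1).$$
Let $\mu_n$ be the empirical law of $(w_b)_{b\in[k]}$, and define $\alpha_n=\xi(\mu_n)$. This number does not depend on $a$. By Step 1, the Wasserstein distance between $\mu'$ and $\mu_n$ is $o_p(1)$. Uniform continuity of $\xi$ gives $\xi'=\alpha_n+o_p(1)$, which proves (a).

Averaging over $a$ shows that $\mu_n$ is within $o_p(1)$ of the point mass $\delta_{\alpha_n}$. Therefore $\alpha_n=\xi(\delta_{\alpha_n})+o_p(1)$. Every exact solution of $\alpha=\xi(\delta_\alpha)$ satisfies (3) with $d=t$. By compactness, $\alpha_n$ is within $o_p(1)$ of such a root.

**Step 5: the remaining assertions.** By Lemma 2, there are $(\gamma(\xi')+o_p(1))n$ nodes $v\in F'$ with $x_v\in K_1$. They belong to $Y_a$ when $K_1$ is frozen. Otherwise $\xi'$, and hence $\gamma(\xi')$, is negligible by Step 2. This proves (b). Pairing these nodes with the nodes $u\in K_1$ gives the lower bound in (c).

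For the upper bound, discard the $o_p(n)$ nodes $v$ in $V_a$ or in $\operatorname{cl}(S\cup J)\setminus F'$. Two cases remain.

- If $v\notin\operatorname{cl}(S\cup J)$, extension by zero gives a solution vanishing on $S$ with $z(R_{uv})=-1$.
- If $v\in F'$, then $R_{uv}=[u]-[a\,x_v]$ in $\bar A$. By the claim, this is nonzero whenever one of $u,x_v$ lies in a free component that does not contain the other.

The pairs with $u,x_v$ in the same free component form a fraction $O(n^{1/8}/k)$. So, apart from a fraction $o_p(1)$ of the pairs, $R_{uv}$ can be frozen only when $v\in F'$ and $u,x_v\in K_1$. This proves (c).

By the claim, a node in a free component differs in $A_{\mathbb F}(G_t)$ from every node of $V_a$ outside that component. This proves the first part of (d). If $\alpha_n=o_p(1)$, then $|F'|=o_p(n)$ and $\Gamma$ has $o_p(k)$ edges. All but $o_p(k)$ nodes of $V_a$ are then free components on their own, which proves the second part. ∎

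### A.3 Locating the Jump

**Proposition 2.** *For every fixed field $\mathbb F$, in probability, $\alpha_n\to0$ if $t<d_*$ and $\alpha_n\to\alpha_+(t)$ if $t>d_*$. For every $t$, the ratio $\dim A_{\mathbb F}(G_t)/n$ converges in probability to a limit that does not depend on $\mathbb F$.*

*Proof.* Use the same pins at all times. Let $D_n(t)=\dim\bar A/n$, and let $\rho_n(t)$ be the fraction of pairs with $R_{uv}$ frozen. The function $\rho_n$ is nondecreasing.

Edges arrive at total rate $(n-1)/2$. An edge lowers the dimension by one exactly when its relation is not frozen. The associated martingale has variance $O(n)$, so
$$D_n(t)=1+\frac\kappa2-\frac12\int_0^t(1-\rho_n)+o_p(1). \tag{5}$$
By Lemma 3(c), $\rho_n(t)=\alpha_n\gamma(\alpha_n)+o_p(1)$. It is therefore within $o_p(1)$ of one of $0,\rho_-(t),\rho_+(t)$, the last two being available only for $t\ge t_0$. The unfrozen generators span $\bar A$, so Lemma 3(a) and (b) give
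$$D_n(t)\le1-\alpha_n+\frac\kappa2\big(1-\gamma(\alpha_n)\big)+o_p(1). \tag{6}$$

Fix a countable dense set of times containing the time of interest. Every subsequence has a further subsequence along which all the errors above tend to zero almost surely at these times. Fix such an outcome. By Helly's selection theorem, it suffices to identify an arbitrary subsequential pointwise limit $\rho$ of the functions $\rho_n$.

The function $\rho$ is nondecreasing and $\rho_-$ is strictly decreasing, so they agree at most once. Let $\tau=\inf\{t:\rho(t)>0\}\in[t_0,\infty]$. By monotonicity and the continuity of $\rho_+$, we have $\rho=0$ before $\tau$ and $\rho=\rho_+$ after $\tau$. Dimensions are nonnegative, so (5) forces $\tau<\infty$. For $t>\tau$, Lemma 1 shows that the limit of (5) is
$$1+\frac\kappa2-\frac t2+\Psi_+(t)-\Psi_+(\tau).$$
As $t\to\infty$, this tends to $-\Psi_+(\tau)$. By (6) it also tends to $0$, because $\alpha_+\to1$ and $\gamma(\alpha_+)=\alpha_+\beta_+\to1$. Thus $\tau=d_*$.

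This identifies $\rho$ away from $d_*$, independently of $\mathbb F$, and hence also the limits of $\alpha_n$ and $D_n$. Removing the pins changes the dimension by at most $|S|=o_p(n)$. ∎

### A.4 From Fields to Phases

Say that a module has *breadth at most $b$* if each of its finite subsets contains at most $b$ elements with the same span. For a vector space, the dimension is such a bound.

**Lemma 4.** *For fixed $t$, the torsion subgroup $\mathcal T$ of $A(G_t)$ has breadth $o_p(n)$.*

*Proof.* For a prime $p$, let $b_p=\dim_{\mathbb F_p}\mathcal T/p\mathcal T$. Every subgroup $B\le\mathcal T$ satisfies $\dim B/pB\le b_p$. From a generating set of $B$, choose for each $p$ at most $b_p$ elements spanning $B/pB$. Together they generate $B$, since a nontrivial finite abelian group has a quotient of prime order. So the breadth is at most $\sum_pb_p$.

For each fixed $p$, Proposition 2 gives
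$$b_p=\dim A_{\mathbb F_p}(G_t)-\dim A_{\mathbb Q}(G_t)=o_p(n).$$
The defining relations of $A(G_t)$ form an integer matrix with at most $k^2+|E(G_t)|$ rows, each of Euclidean norm at most $2$. The order of $\mathcal T$ divides each nonzero minor of maximal size. By Hadamard's inequality, whp $\ln|\mathcal T|\le Cn$ for a constant $C$. Hence $\sum_{p>L}b_p\le Cn/\ln L$. Let $n\to\infty$ and then $L\to\infty$. ∎

**Lemma 5.** *Let $y_0,\dots,y_m$ be independent, identically distributed elements of a module, and let $B$ be a submodule of breadth at most $b$. Then*
$$\Pr\big(y_0\in B,\ y_0\notin\operatorname{span}(y_1,\dots,y_m)\big)\le\frac b{m+1}.$$

*Proof.* Among the $y_i$ lying in $B$, some $b$ or fewer span the rest. So at most $b$ indices $i$ have $y_i$ in $B$ and outside the span of the other samples. The indices are exchangeable. ∎

For any graph $G$, let $\widetilde M(G)$ be the sum over $a$ of the largest number of nodes with feature $a$ that are equal in $A(G)$. By Proposition 1, $\widetilde M=M$ on connected graphs.

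**Proposition 3.** *If $d>d_*$, then $\widetilde M(G_d)/n\to\alpha_+(d)$ in probability.*

*Proof.* Equality in $A$ implies equality in $A_{\mathbb Q}$. The upper bound therefore follows from Lemma 3(d) and Proposition 2.

For the lower bound, fix $d_*<t_1<t_2<d$. Define $S$, $F$ and $Y_a$ at time $t_1$ over $\mathbb Q$, and let
$$\Pi=\{(u,v):u\in F,\ v\in Y_{x_u}\}.$$
For $(u,v)\in\Pi$, the element $R_{uv}$ lies in the span of the pins in $A_{\mathbb Q}(G_{t_1})$. This span has dimension $o_p(n)$.

Whp, $\Theta(n)$ edges arrive during $(t_1,t_2]$. Given their number, they are independent uniform pairs. Apply Lemma 5 conditionally on the past, and then Markov's inequality. All but $o_p(n^2)$ pairs of $\Pi$ have $R_{uv}=0$ in $A_{\mathbb Q}(G_{t_2})$. For these pairs, $R_{uv}$ is a torsion element of $A(G_{t_2})$.

Apply Lemma 5 again, now over $\mathbb Z$, to the edges arriving during $(t_2,d]$. By Lemma 4, all but $o_p(n^2)$ pairs of $\Pi$ have $R_{uv}=0$ in $A(G_d)$. Call the remaining pairs *failures*.

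Put $\eta=\gamma(\alpha_+(t_1))/2>0$. By Lemma 3(b), all but $o_p(k)$ features satisfy $|Y_a|\ge\eta n$. For each such feature, choose $v_a\in Y_a$ that forms the fewest failures with nodes of $F\cap V_a$. The chosen nodes account for at most $o_p(n^2)/(\eta n)=o_p(n)$ failures in total. Every other $u\in F\cap V_a$ satisfies
$$[u]=[v_a]+[a\,x_{v_a}]\qquad\text{in }A(G_d).$$
Hence $\widetilde M(G_d)\ge|F|-o_p(n)=(\alpha_+(t_1)-o_p(1))n$. Let $t_1\uparrow d$. ∎

### A.5 Proof of Theorem 1 and Its Corollaries

Let $\zeta=\zeta(d)$ be the limiting fraction of nodes in $H$, which is the positive root of $\zeta=1-e^{-d\zeta}$. Recall that $d(1-\zeta)<1$.

*Proof of Theorem 1.* (i) Here $d<d_*$ by Lemma 1. The solution $z[u]=x_u$, $z[ab]=a-b$ separates nodes with different features. By Proposition 2 and Lemma 3(d), all but $o_p(n)$ nodes therefore share their image in $A_{\mathbb Q}(G_d)$ with no other node.

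A vector space over $\mathbb Q$ is not a finite union of proper subspaces. So a single rational solution $z$ separates all pairs with different images. Take $\Phi(a,b)=e^{i\varepsilon z[ab]}$. The walk on $H$ started from $\mathbf 1$ converges to
$$X_u=e^{i\varepsilon z[u]}\;\frac{\sum_vq_ve^{-i\varepsilon z[v]}}{\sum_vq_v}.$$
For small $\varepsilon>0$, the last factor is nonzero and different values of $z$ give different phases.

(ii) Here $d>d_*$ and $\alpha_+(d)=\alpha(d,c)$. The right-hand side of (3) decreases in $c$, so $\alpha(d,c)\ge\alpha_*(d)$. Since $M(H)\le\widetilde M(G_d)$, Proposition 3 gives the upper bound on $M(H)$.

For the lower bound, we must exclude any effect of cycles outside $H$. Fix $\varepsilon>0$ and $\eta\in(0,\zeta)$ with $d(1-\zeta+\eta)<1$. Let $\mathcal B$ be the family of connected graphs $H'$ on at least $(\zeta-\eta)n$ of the nodes that satisfy $M(H')\le(\alpha_+(d)-\varepsilon)n$.

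Given that $H'\in\mathcal B$ is a component, the rest of the graph is a subcritical Erdős–Rényi graph. With probability at least a constant $p_0>0$, it is a forest whose trees have at most $\ln^2n$ nodes. In that event, each character of $A(H')$ extends to $A(G_d)$, with an arbitrary value at one node of each tree. Hence $\widetilde M(G_d)\le M(H')+k\ln^2n$. These events are disjoint for different $H'$, so
$$p_0\Pr(H\in\mathcal B)\le\Pr\big(\widetilde M(G_d)\le(\alpha_+(d)-\varepsilon)n+k\ln^2n\big)\to0.$$
Since whp $H$ has at least $(\zeta-\eta)n$ nodes, this proves the lower bound. ∎

*Proof of Corollary 1.* Couple the graph so that it contains $G(n,d/n)$. Its steady states restrict to steady states on $H$. Every readout therefore agrees with a function of the feature on a set of $M(H)$ nodes. ∎

*Proof of Corollary 2.* Fix $d'\in(1,d)$ and $c<c_*(d')$. Independently of the edges, split each $V_a$ uniformly into blocks of size $\ell=\lfloor\sqrt n/c\rfloor$, leaving out fewer than $\ell$ of its nodes. There remain $n'=n-o(n)$ nodes. The graph that they induce can be coupled to contain $G(n',d'/n')$, whose giant component whp lies in $H$.

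Apply Theorem 1(ii) to this subgraph, with the blocks as features. Every rule for the original features is also a rule for the blocks. So we obtain $(\alpha(d',c)-o_p(1))n$ nodes such that those in a common block are inseparable in $H$.

Now condition on the graph. Partition $V_a$ into inseparability classes, counting nodes outside $H$ as singletons. In a uniform $\ell$-subset of $V_a$, the variances of the class proportions sum to at most $1/\ell$. The largest proportion in a block thus differs from the largest proportion in $V_a$ by at most $\ell^{-1/2}$ in expectation. Hence $M(H)\ge(\alpha(d',c)-o_p(1))n$.

For fixed $0<y<\zeta(d')$ and small $c$, the right-hand side of (3), with degree $d'$, exceeds $y$ at $\alpha=y$. Then $\alpha(d',c)>y$. Let $c\downarrow0$ and then $d'\uparrow d$. ∎

## B Matrix-Valued Weights Proof

We use Bézout's inequality in the following form (see [18, Section 2]). Let $Y$ be an irreducible complex affine variety, and let $f$ be a polynomial that is not identically zero on $Y$. Then the irreducible components of $Y\cap\{f=0\}$ have dimension $\dim Y-1$, and their degrees sum to at most $\deg Y\cdot\deg f$.

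*Proof of Theorem 2.* Put $\varepsilon=3N/m$. We may assume $\varepsilon<1$. Regard $(T,X)$ as a point of $\mathbb C^N$. For a pair $e=\{u,v\}$, let $Z_e$ be the set of points satisfying the section equations along $e$ in both directions. These equations have degree at most two. Call a point *exceptional* if it lies outside $Z_e$ for more than a fraction $\varepsilon$ of all pairs.

We reveal the edges one at a time and maintain a list of irreducible varieties. The list covers all exceptional points that satisfy the edges seen so far. It starts with $\mathbb C^N$, and members containing no exceptional point are always discarded. When $e$ arrives, keep each member $Y\subseteq Z_e$. For each other member $Y$, choose an equation $f$ of $Z_e$ that does not vanish identically on $Y$, and replace $Y$ by the components of $Y\cap\{f=0\}$.

Give $Y$ the weight $4^{\dim Y}\deg Y\ge1$. A replacement at least halves this weight. Each member contains an exceptional point, so it is replaced with probability greater than $\varepsilon$. After $m$ edges, the expected total weight is at most
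$$4^N(1-\varepsilon/2)^m\le e^{(\ln4-3/2)N}\le e^{-N/10}.$$
Thus, with probability at least $1-e^{-N/10}$, no exceptional point satisfies all the edges.

On this event, fix $T$. Its sections form a vector space. For each pair $e$, the sections with $(T,X)\in Z_e$ form a subspace. Choose a section $X^0$ outside all of these subspaces that are proper. Any pair satisfied by $X^0$ is then satisfied by every section.

The point $(T,X^0)$ is not exceptional, so some node $v$ belongs to at most $\varepsilon n$ violated pairs. Excluding their other ends, and $v$ itself, proves the theorem. ∎
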